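# Instance-Optimal Quantum State Certification with Limited Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum state certification, a tester receives copies of an unknown $d$-dimensional state $\rho$ and must decide whether it equals a known state $\sigma$ or is $\epsilon$-far from it. Wadhwa and Chen showed that fixed measurements on batches of $t$ copies solve this problem with $\tilde O(\max\{d^2/(\sqrt t\epsilon^2),d/\epsilon^2\})$ copies. Their nearly matching lower bound covers only the worst-case $\sigma$, and only $\epsilon=O(d^{-2}t^{-3/2})$.

We characterize the copy complexity in their model for every $\sigma$, every $t$, and every $\epsilon$ below an absolute constant. The answer is an explicit function of the spectrum of $\sigma$, tight up to $\mathrm{polylog}(d)$ factors in the copy count and the precision. In the worst case our bounds match up to constants.

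The characterization also shows that the sufficiency of $t=d^2$ is a worst-case phenomenon. Some states can be certified with $\tilde O(1/\epsilon^2)$ copies by a fully entangled measurement, yet require $\tilde\Omega(\sqrt d/\epsilon^2)$ copies in this model unless $t$ grows like $1/\epsilon^2$.

## 1 Introduction

Checking a quantum device often comes down to comparing its output with a specification. State certification formalizes this check: from copies of $\rho$ and a description of $\sigma$, decide whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\epsilon$. In the worst case this takes $\Theta(d/\epsilon^2)$ copies [OW15, BOW19], and the tester of [BOW19] measures all of them jointly.

Wadhwa and Chen [WC26] studied testers that measure only $t$ copies at a time. Their main theorem gives a tester with fixed measurements that uses
$$\tilde O\Big(\max\Big\{\frac{d^2}{\sqrt t\,\epsilon^2},\frac d{\epsilon^2}\Big\}\Big)$$
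copies. It also shows that, without shared randomness, this is nearly optimal for $\sigma=I/d$ when $\epsilon=O(d^{-2}t^{-3/2})$. In particular, batches of $d^2$ copies nearly attain the unrestricted worst-case rate at any precision.

This leaves two gaps. First, the lower bound says nothing at moderate precision, where a batched version of the [BOW19] tester can do better. Second, many states of interest, such as noisy pure states, are far from maximally mixed and are much cheaper to certify with unrestricted measurements [OW26]. Nearly instance-optimal bounds are known for single-copy and for unrestricted measurements [CLO22, CHLL22, OW26], but we know of none in between. We therefore ask:

> *How many copies does it take to certify a given state, at a given precision, when only $t$ copies can be measured together?*

### 1.1 Our results

We use the model of [WC26]. A *$t$-copy tester* with $N$ copies applies POVMs $\mathcal M_1,\dots,\mathcal M_n$ to disjoint batches of $t_i\le t$ copies, where $\sum_it_i\le N$. It must be correct with probability at least $.99$.

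The measurements are *fixed* if they are chosen deterministically in advance. They are *private* if each pair $(t_i,\mathcal M_i)$ is a function of its own independent random seed. The final decision may use all seeds and outcomes. We write $N_t^{\rm priv}(\sigma,\epsilon)\le N_t^{\rm fix}(\sigma,\epsilon)$ for the optimal copy counts.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma$. Set $w_a=a\lambda_a\le1$, which measures the mass of $\sigma$ at dimension scale $a$. Call a pair of integers $1\le a\le b\le d$ *$\epsilon$-admissible* if $w_aw_b\ge\epsilon^2$. Define
$$F_{\rm tom}(a,b,P)=\frac{\sqrt{ab}\,P}{\epsilon^2}\Big(1+\frac a{\sqrt{1+tP}}\Big),\qquad F_{\rm swap}(a,P,Q)=\frac{aP}{\epsilon^2}+\frac{a^2PQ}{(t-1)\epsilon^4},$$
with $F_{\rm swap}=\infty$ when $t=1$. Finally, let
$$\Gamma_t(\sigma,\epsilon)=\frac1{\epsilon^2}+\max_{(a,b)\ \epsilon\text{-admissible}}\min\big\{F_{\rm tom}(a,b,w_a),\,F_{\rm swap}(a,w_a,w_b)\big\},$$
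where an empty maximum is zero.

**Theorem 1.1 (Instance-optimal fixed/private-measurement complexity).** *There are absolute constants $c,C>0$ such that the following holds. Let $d\ge2$, $t\ge1$, $0<\epsilon\le c$ and $m=\log_2(2d)$. For every $d$-dimensional state $\sigma$,*
$$\frac cm\,\Gamma_t(\sigma,C\epsilon)\ \le\ N_t^{\rm priv}(\sigma,\epsilon)\ \le\ N_t^{\rm fix}(\sigma,\epsilon)\ \le\ Cm^3\,\Gamma_t\Big(\sigma,\frac\epsilon{4m^2}\Big).$$

As in classical instance-optimal testing [VV17], the two sides evaluate the same function at different precisions. All losses are independent of $\sigma$, $t$ and $\epsilon$, and in our own results $\tilde O,\tilde\Omega$ hide only powers of $m$. In the worst case, the same arguments lose only constants.

**Theorem 1.2 (Worst case).** *For $d\ge2$, $t\ge1$ and $0<\epsilon\le c$, both $\max_\sigma N_t^{\rm fix}(\sigma,\epsilon)$ and $N_t^{\rm priv}(I/d,\epsilon)$ are*
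$$\Theta\Big(\frac d{\epsilon^2}+\min\Big\{\frac{d^2}{\sqrt t\,\epsilon^2},\frac{d^2}{t\epsilon^4}\Big\}\Big).$$

This removes both the logarithms and the high-precision assumption from [WC26, Theorem 1.1]. It places the transition between the two regimes, which that paper left open, at $t\asymp\epsilon^{-4}$.

Away from the worst case, the role of entanglement changes.

**Theorem 1.3 (The price of bounded batches).** *Let $\sigma$ have rank $r$, and let $\epsilon\le c\lambda_r$.*

1. *If $t\le\sqrt r\lambda_r/\epsilon^2$, then $N_t^{\rm priv}(\sigma,\epsilon)=\tilde\Omega(\sqrt r\,\|\sigma\|_{2/3}/\epsilon^2)$.*
2. *If $t\ge r^3$, then $N_t^{\rm fix}(\sigma,\epsilon)=\tilde O(\sqrt r\,\|\sigma\|_{2/3}/\epsilon^2)$.*

Unrestricted measurements need only $\tilde O(\|\sigma\|_{1/2}/\epsilon^2)$ copies; see [OW26], or let $t\to\infty$ in Theorem 1.1. For example, take $\sigma=(1-1/d)|1\rangle\langle1|+I/d^2$, for which $\|\sigma\|_{1/2}\le4$. The unrestricted cost is $\tilde O(1/\epsilon^2)$. For small $\epsilon$, however, the $t$-copy cost stays at $\tilde\Theta(\sqrt d/\epsilon^2)$ throughout the range $d^3\le t\le d^{-3/2}\epsilon^{-2}$. No batch size independent of $\epsilon$ attains the optimal rate for this state.

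### 1.2 Technical overview

#### 1.2.1 Upper bounds

Following [CLO22], we divide $\rho-\sigma$ into blocks. Positivity bounds the trace norm of a block by the geometric mean of two diagonal masses. After checking these masses, we therefore only need to test admissible pairs.

For each pair we use the cheaper of two estimators. One is the tomography-based estimator of [WC26], with cost $F_{\rm tom}$. The other is the swap estimator of [BOW19], with cost $F_{\rm swap}$. We add weights to both, so that the part of the variance depending on $\rho-\sigma$ is controlled by the mean of the statistic.

#### 1.2.2 Lower bounds

We reduce to a state with two eigenspaces $A,B$, and perturb it by a random off-diagonal block $X:A\to B$. As in [LA24], we draw $X$ from the directions in which the tester has the least Fisher information. Two obstacles remain.

**Higher-order terms:** The precision restriction in [WC26] comes from bounding the nonlinear terms of $\rho^{\otimes t}$ pointwise. We instead compare positive semidefinite kernels. The linear term is charged to the actual measurement, and the remainder to a quantum $\chi^2$-divergence. This preserves the cancellation between two independent perturbations.

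**Positivity:** When $B$ is large and has little mass, adding $X+X^\dagger$ does not give a state. The natural repair adds a multiple of $XX^\dagger$ on $B$, but a fixed measurement may detect the repair more easily than $X$ itself. We therefore subtract the part of the repair to which the tester is sensitive.

The subtracted part must have small operator norm, or positivity fails again. We arrange this by discarding at most half the dimensions of $B$, using a log-determinant potential. This construction lets the lower bound reach all admissible pairs.

### 1.3 Discussion

**Constant factors for every state?** Theorem 1.1 loses logarithms, largely because it treats one pair of scales at a time. Removing them would require testers and hard instances that combine all scales.

**Shared randomness and adaptivity?** Our hard instance depends on the measurement schedule, so our lower bounds do not cover these stronger testers. They can be polynomially better already at $t=1$ [LA24].

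### 1.4 Related work

**Quantum state certification:** The worst-case single-copy complexity is $\Theta(d^{3/2}/\epsilon^2)$ with shared randomness or adaptivity [BCL20, CLO22, CHLL22]. With fixed measurements it is $\Theta(d^2/\epsilon^2)$ [Yu21, LA24]. The first $t$-copy lower bounds are due to [CCHL21]. Off-diagonal perturbations appear in [CLO22], and the quantum Ingster–Suslina method in [OW26].

**Instance-dependent bounds with $t$ copies:** Theorem 4.2 of [WC26] gives a $\sigma$-dependent upper bound, without a matching lower bound. Its tester post-selects copies on an eigenvalue bucket and measures $t$ *survivors* jointly. The survivors can come from more than $t$ copies of $\rho$, so this goes beyond the batch model.

The distinction matters. For $\sigma=(1-d^{-1/2})|1\rangle\langle1|+d^{-3/2}I$, $t=\sqrt d$ and $\epsilon=1/d$, that bound is $\tilde O(d^{5/4}/\epsilon^2)$. In the batch model, the pair $(d,d)$ in Theorem 1.1 gives $\tilde\Omega(d^{3/2}/\epsilon^2)$. Theorem 1.2 shows that their worst-case bound is unaffected.

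**Quantum state tomography:** The $t$-copy tradeoff for tomography was developed in [CLL24, PSW25, PSTW25] and completed in [KLMR26, NZ26]. The last two works bound the trace of the Fisher information of a $t$-copy measurement. The first part of our Lemma 5.3 extends the bound of Nayak and Zhou [NZ26] from states supported on $A$ to states with mass on both $A$ and $B$. Like their proof, it dominates occupation numbers by a single operator, which we take from [WC26].

### 1.5 Organization

Section 2 collects the results we cite. Section 3 analyzes two estimators, and Section 4 derives the upper bounds from them. Section 5 proves the lower bounds and Theorem 1.3.

## 2 Preliminaries

We take $\sigma$ diagonal. Schatten (quasi)norms are written $\|\cdot\|_p$, also for linear maps on matrix spaces. Moments of random variables are written $\|\cdot\|_{L^j}$. Matrix spaces carry the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^\dagger Y)$. We write $\mathsf L(A,B)$ for the linear maps $A\to B$, and $\mathsf H_0(B)$ for the traceless Hermitian operators on $B$. The absolute constants $c,C$ may change between occurrences.

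The functions $F_{\rm tom}$ and $F_{\rm swap}$ are nondecreasing in $a,b,P,Q$. If $(a,b)$ is admissible and $w_b>w_a$, then $(b,b)$ is admissible too. Hence the maximum defining $\Gamma_t$, if nonempty, is attained at a pair with $w_a\ge w_b$. For the same reason, every admissible pair satisfies
$$\min\{F_{\rm tom}(a,b,P),F_{\rm swap}(a,P,Q)\}\le\Gamma_t(\sigma,\epsilon),\qquad P=\max\{w_a,w_b\},\ Q=w_b.\tag{2.1}$$

### 2.1 Quantum measurements

**Fact 2.1** ([PSTW25, Theorem 6.4]; see [WC26, Section 3.3]). *For each $s\ge1$, there is a POVM on $s$ copies whose Hermitian output $\hat\rho$ satisfies $\mathbb E\hat\rho=\rho$ and, for all Hermitian $K$,*
$$\mathbb E\operatorname{tr}(K\hat\rho)^2\le\frac{s-1}s\operatorname{tr}(K\rho)^2+\frac2s\operatorname{tr}(K^2\rho)+\frac2{s^{3/2}}\operatorname{tr}(K^2).$$

**Fact 2.2** ([WC26, Appendix C] and [OW17, Theorem 1.4]). *On $(\mathbb C^a)^{\otimes n}$, let $\Lambda_n=\sum_{\mu\vdash n}\mu_1P_\mu$, where $P_\mu$ are the weak Schur sampling projectors. For every unit vector $v$, we have $\sum_{i=1}^n|v\rangle\langle v|_i\preceq\Lambda_n$. Moreover, $\operatorname{tr}(\Lambda_n)/a^n\le n/a+2\sqrt n$.*

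We also use a standard inequality [BC94, TKR+10]. Let $\varrho$ be a full-rank state, let $\Xi$ be Hermitian, and let $K$ solve $\Xi=(K\varrho+\varrho K)/2$. Every POVM $\{M_x\}$ satisfies
$$\sum_x\frac{\operatorname{tr}(M_x\Xi)^2}{\operatorname{tr}(M_x\varrho)}\le\operatorname{tr}(\varrho K^2)\le\operatorname{tr}(\varrho^{-1/2}\Xi\varrho^{-1/2}\Xi).\tag{2.2}$$
The first step follows from $|\operatorname{tr}(M_xK\varrho)|^2\le\operatorname{tr}(M_x\varrho)\operatorname{tr}(M_xK\varrho K)$. The second is the AM–GM inequality in the eigenbasis of $\varrho$. For continuous POVMs, sums over outcomes should be read as integrals throughout.

### 2.2 Gaussian estimates

**Fact 2.3** ([Jan97, Ver18]). *Let $g$ be a standard real Gaussian vector, and let $j\ge2$.*

1. *A polynomial $f$ of degree at most two satisfies $\|f(g)\|_{L^j}\le j\|f(g)\|_{L^2}$.*
2. *For symmetric $K$, the variable $g^\top Kg-\operatorname{tr}K$ has variance $2\|K\|_2^2$ and $L^j$ norm at most $C(\sqrt j\|K\|_2+j\|K\|_\infty)$.*
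3. *A standard Gaussian matrix $G$ with at most $b$ rows and columns satisfies $\mathbb E\|G\|_\infty^2\le Cb$.*

**Fact 2.4** (Iterated noncommutative Khintchine inequality; see [BLNvH25, Theorem 2.4]). *Let $A_{xy}$, for $x,y\in[n']$, be $n\times n$ matrices. For independent standard Gaussians $g_x,g'_y$,*
$$\mathbb E\Big\|\sum_{x,y}g_xg'_yA_{xy}\Big\|_\infty\le C\log(n+n')\,v,$$
*where $v$ is the largest of*
$$\Big\|\sum A_{xy}^\dagger A_{xy}\Big\|_\infty^{1/2},\quad\Big\|\sum A_{xy}A_{xy}^\dagger\Big\|_\infty^{1/2},\quad\Big\|\sum|x\rangle\langle y|\otimes A_{xy}\Big\|_\infty,\quad\Big\|\sum|y\rangle\langle x|\otimes A_{xy}\Big\|_\infty.$$

## 3 Estimators for weighted distances

Write $\Delta=\rho-\sigma$. Both tests in this section use fixed $t$-copy measurements and succeed with probability $.99$.

### 3.1 Estimation via tomography

**Lemma 3.1.** *Let $S\subseteq[d]$ have coordinate projector $\Pi$, and suppose $\operatorname{tr}(\Pi\rho)\le p$. Given weights $\omega_{ij}=\omega_{ji}>0$, with all indices ranging over $S$, put*
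$$D=\sum_{i,j}\omega_{ij}|\Delta_{ij}|^2,\quad\nu=\min\{p,\sqrt{p/t}\},\quad V^2=\sum_{i,j}\omega_{ij}^2(\lambda_i+\nu)^2,\quad\kappa=\max_{i,j}\sum_k\frac{\omega_{ik}\omega_{jk}}{\omega_{ij}}.$$
*Then $O(t+V/\theta+\sqrt{\kappa/\theta})$ copies suffice to distinguish $D=0$ from $D\ge\theta$.*

*Proof.* Within a batch, measure each copy with $\{\Pi,I-\Pi\}$. Apply Fact 2.1 on $\mathbb C^S$ to the $s$ copies with outcome $\Pi$. Output $R=(s/t)\hat\rho$, or $R=0$ if $s=0$.

Since $s$ is binomial, $\mathbb ER=\Pi\rho\Pi$ and $\mathbb E\sqrt s\le\min\{tp,\sqrt{tp}\}=t\nu$. Averaging Fact 2.1 over $s$ gives, for Hermitian $K$ on $\mathbb C^S$,
$$\operatorname{Var}[\operatorname{tr}(KR)]\le\frac2t\operatorname{tr}(K^2M),\qquad M=\Pi\rho\Pi+\nu\Pi.$$

Let $\mathcal W$ multiply entry $(i,j)$ by $\sqrt{\omega_{ij}}$, and let $\mathcal C$ be the covariance operator of $\mathcal W(R)$. Then $0\preceq\mathcal C\preceq t^{-1}\mathcal W(\mathcal L_M+\mathcal R_M)\mathcal W$, where $\mathcal L_M$ and $\mathcal R_M$ denote left and right multiplication by $M$. Therefore
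$$\|\mathcal C\|_2\le\frac2t\Big(\sum_{i,j,k}\omega_{ik}\omega_{jk}|M_{ij}|^2\Big)^{1/2}\le\frac2t\big(V+\sqrt{\kappa D}\big).$$
The last step applies the triangle inequality to $M=\Pi(\sigma+\nu I)\Pi+\Pi\Delta\Pi$.

From $n\ge2$ batches, compute
$$\bar X=\binom n2^{-1}\sum_{i<j}\big\langle\mathcal W(R_i-\Pi\sigma\Pi),\mathcal W(R_j-\Pi\sigma\Pi)\big\rangle.$$
Its mean is $D$. Centering each factor splits $\bar X-D$ into uncorrelated linear and quadratic parts, so
$$\operatorname{Var}[\bar X]\le\frac{4D\|\mathcal C\|_2}n+\frac{4\|\mathcal C\|_2^2}{n^2}.$$
If $nt\ge C(V/\theta+\sqrt{\kappa/\theta})$, then $\|\mathcal C\|_2/n\le(4/C)\max\{\theta,D\}$. For large $C$, thresholding at $\theta/2$ succeeds by Chebyshev's inequality. ∎

### 3.2 Estimation via swaps

**Lemma 3.2.** *Let $t\ge2$, $W\succeq0$ and $D=\operatorname{tr}(W\Delta W\Delta)$. Suppose $\|W\|_\infty\operatorname{tr}(W\rho)\le v_1$ and $\operatorname{tr}(W^2\rho)\le v_2$. Then*
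$$O\Big(t+\frac{v_1}\theta+\frac{v_2^2}{(t-1)\theta^2}\Big)$$
*copies suffice to distinguish $D=0$ from $D\ge\theta$.*

*Proof.* Let $O_W=(W\otimes W)\,\mathrm{SWAP}$ and
$$h=O_W-W\sigma W\otimes I-I\otimes W\sigma W+\operatorname{tr}(W\sigma W\sigma)\,I\otimes I.$$
On each batch, measure the observable obtained by averaging $h$ over all pairs of copies.

Split each single-copy operator into a multiple of $I$ and a part with mean zero under $\rho$. This gives
$$h=D\,I\otimes I+h_1\otimes I+I\otimes h_1+h_2,$$
where $h_1$ is the centered version of $W\Delta W$, and $h_2$ is the part of $O_W$ centered in both factors.

Terms centered on different sets of copies are orthogonal under $(X,Y)\mapsto\operatorname{tr}(\rho^{\otimes t}X^\dagger Y)$. The outcome thus has mean $D$ and variance
$$\frac4t\operatorname{tr}(\rho h_1^2)+\binom t2^{-1}\operatorname{tr}(\rho^{\otimes2}h_2^2).$$
The same orthogonality gives $\operatorname{tr}(\rho^{\otimes2}h_2^2)\le\operatorname{tr}(\rho^{\otimes2}O_W^2)\le v_2^2$. With $\tilde\Delta=W^{1/2}\Delta W^{1/2}$, we also have
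$$\operatorname{tr}(\rho h_1^2)\le\operatorname{tr}(W^{1/2}\rho W^{1/2}\,\tilde\Delta W\tilde\Delta)\le v_1D.$$
Now average over batches, threshold at $\theta/2$, and apply Chebyshev's inequality. ∎

## 4 State certification upper bounds

### 4.1 Warmup: the worst case

*Proof of the upper bound in Theorem 1.2.* Apply Lemma 3.1 with $S=[d]$, $p=1$ and $\omega_{ij}=(\lambda_i+\lambda_j+2/d)^{-1}$. These are regularized Bures $\chi^2$ weights, as in [BOW19].

Choose a unitary $U$ with $\|\Delta\|_1=\operatorname{tr}(U\Delta)$. By Cauchy–Schwarz,
$$\|\Delta\|_1^2\le D\sum_{i,j}|U_{ij}|^2/\omega_{ij}=4D,$$
so we take $\theta=\epsilon^2/4$. We have $V\le d(1+d/\sqrt t)$. Also $\omega_{ik}\omega_{jk}/\omega_{ij}\le\omega_{ik}+\omega_{jk}\le d$, so $\kappa\le d^2$. The cost is $O(t+d/\epsilon^2+d^2/(\sqrt t\epsilon^2))$.

For $t\ge2$, Lemma 3.2 with $W=I$ and $\theta=\epsilon^2/d$ costs $O(t+d/\epsilon^2+d^2/(t\epsilon^4))$. We use the cheaper test. To absorb the additive $t$, cap the batch size at $\lceil d/\epsilon^2\rceil$, where the second test already costs $O(d/\epsilon^2)$. ∎

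### 4.2 Instance-optimal bound via dyadic blocks

*Proof of the upper bound in Theorem 1.1.* Set $\eta=\epsilon/(4m^2)$. In this proof, admissibility, $F_{\rm tom}$ and $F_{\rm swap}$ are evaluated at precision $\eta$.

For each power of two $a\le d$, let $\Pi_a$ project onto $S_a=\{a,\dots,2a-1\}\cap[d]$. There are at most $m$ such blocks. They satisfy $\operatorname{tr}(\Pi_a\sigma)\le\bar w_a:=\max\{w_a,\eta^2\}$.

**Checking the masses:** With $O(1/\eta^2)$ single-copy measurements, we can distinguish $\operatorname{tr}(\Pi_a\rho)\le\bar w_a$ from $\operatorname{tr}(\Pi_a\rho)>2\bar w_a$. We run this test for every block, and may then assume $\operatorname{tr}(\Pi_a\rho)\le2\bar w_a$ for all $a$.

If $\|\Delta\|_1\ge\epsilon$, then some $a\le b$ satisfy $\|\Pi_a\Delta\Pi_b\|_1\ge4\eta$. Hölder's inequality gives $\|\Pi_a\rho\Pi_b\|_1^2\le\operatorname{tr}(\Pi_a\rho)\operatorname{tr}(\Pi_b\rho)$, and likewise for $\sigma$. Hence $4\eta\le3\sqrt{\bar w_a\bar w_b}$.

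Since $\bar w_a,\bar w_b\le1$, both must exceed $\eta^2$. They therefore equal $w_a,w_b$, and $(a,b)$ is admissible. The block has rank at most $a$, so
$$\|\Pi_a\Delta\Pi_b\|_2^2\ge\eta^2/a.\tag{4.1}$$

**Testing an admissible pair:** Let $P=\max\{w_a,w_b\}\ge\eta$ and $Q=w_b$. There are two ways to detect (4.1).

First, apply Lemma 3.1 on $S_a\cup S_b$ with $p=4P$ and $\omega_{ij}=x_ix_j$, where $x_i=a^{-1/2}$ on $S_a$ and $x_i=b^{-1/2}$ on $S_b$. The parameters are
$$\kappa\le2,\qquad V=O\Big(\frac Pa+\frac P{\sqrt{1+tP}}\Big),\qquad\theta=\frac{\eta^2}{a\sqrt{ab}}.$$
Since $\sqrt{\kappa/\theta}\le\sqrt{2ab}\,P/\eta^2$, the cost is $O(t+F_{\rm tom}(a,b,P))$.

Second, if $t\ge2$, apply Lemma 3.2 with $W$ equal to $P^{-1/2}$ on $S_a$, to $Q^{-1/2}$ on $S_b$, and to zero elsewhere. Now
$$v_1=4\sqrt{P/Q},\qquad v_2=4,\qquad\theta=\frac{\eta^2}{a\sqrt{PQ}},$$
and the cost is $O(t+F_{\rm swap}(a,P,Q))$.

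Both $F_{\rm tom}$ and $F_{\rm swap}$ are at least $aP/\eta^2$, and the second test attains this order at batch size $1+\lceil aP/\eta^2\rceil$. Capping the batch size there absorbs the additive $t$. By (2.1), the cheaper test costs $O(\Gamma_t(\sigma,\eta))$.

**Putting things together:** Run the tests for all blocks and all admissible pairs of blocks, on disjoint copies. There are at most $2m^2$ tests. Amplify each by a majority vote over $O(\log(2m))$ repetitions, and reject if any of them rejects. A union bound proves correctness, and the total cost is $O(m^3\Gamma_t(\sigma,\eta))$. ∎

## 5 Lower bounds

The main step concerns states with two eigenspaces. Let $\dim A=a$, $\dim B=b\ge2a$ and $0<q\le1/2$. Define
$$\tau=\alpha\Pi_A+\beta\Pi_B,\qquad\alpha=\frac{1-q}a,\qquad\beta=\frac qb.$$
Set $L=1$ if $b\le4a$, and $L=\ln b$ otherwise. We consider private testers whose batch sizes $s_i\ge0$ satisfy
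$$\mathbb E\sum_is_i\le N_1,\qquad\mathbb E\sum_is_i(s_i-1)\le kN_1.\tag{5.1}$$

**Proposition 5.1.** *There are absolute constants $c_0,b_*>0$ with the following property. Suppose $b\ge b_*$ and $\delta^2\le c_0q$. Put $g=\min\{a,\sqrt{1+k}\}$ and $\xi=\delta^2/(a\sqrt q)$. No private tester satisfying (5.1) can $\delta$-certify $\tau$ if*
$$N_1L\cdot\max\Big\{\frac{\delta^2g}{a\sqrt{ab}},\ k\xi^2\Big\}\le c_0.\tag{5.2}$$

We also need a standard two-point bound, proved in Appendix A.

**Claim 5.2.** *For $d\ge2$ and $\epsilon\le c$, certifying any $\sigma$ takes $\Omega(1/\epsilon^2)$ copies.*

Before proving the proposition, we deduce the theorems.

*Proof of the lower bounds in Theorems 1.1 and 1.2.* Consider a successful private tester with $N$ copies. Let $(a_0,b_0)$ be $C\epsilon$-admissible, with $P=w_{a_0}\ge Q=w_{b_0}$. We claim that
$$N\ge\frac c{L_0}\min\Big\{F_{\rm tom}(a_0,b_0,P),\ \frac{a_0^2PQ}{(t-1)\epsilon^4}\Big\},\tag{5.3}$$
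where $L_0=1$ if $a_0=b_0$, and $L_0=m$ otherwise. If $b_0<\max\{8,2b_*\}$, then $F_{\rm tom}=O(1/\epsilon^2)$ and Claim 5.2 suffices.

Otherwise, set $a=\lceil a_0/8\rceil$ and $b=\lceil b_0/2\rceil$. Then $b\ge2a$ and $a+b\le b_0$. Also $b\le4a$ when $a_0=b_0$, so $L\le L_0$ in all cases. Let $A$ be spanned by the first $a$ eigenvectors of $\sigma$, and $B$ by the next $b$. With $p=(P+Q)/8$ and $q=Q/(P+Q)$,
$$p\tau=\frac P{8a}\Pi_A+\frac Q{8b}\Pi_B\preceq\sigma.$$
Thus $\sigma=p\tau+(1-p)\sigma'$ for some state $\sigma'$.

Given copies of a state $\tau'$ on $A\oplus B$, we can simulate the tester on $p\tau'+(1-p)\sigma'$. Fill each slot independently with $\tau'$ with probability $p$, and with $\sigma'$ otherwise. The result is a private tester for $\tau$ at precision $\delta=\epsilon/p$. It satisfies (5.1) with $N_1=pN$ and $k=p(t-1)$.

For large $C$ we have $\delta^2/q\le64\epsilon^2/(PQ)\le c_0$. Proposition 5.1 now gives
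$$N\ge\frac{c_0}L\min\Big\{\frac{\sqrt{ab}\,p}{\epsilon^2}\max\Big\{1,\frac a{\sqrt{1+k}}\Big\},\ \frac{a^2qp^2}{(t-1)\epsilon^4}\Big\}.$$
This implies (5.3), because $p\asymp P$ and $qp^2\asymp PQ$.

The pair $(a_0,a_0)$ is also admissible, and no batch has more than $N$ copies. Applying (5.3) to this pair with $t=N$ yields $N=\Omega(a_0P/\epsilon^2)$. Combining this with (5.3) and Claim 5.2 proves Theorem 1.1. For Theorem 1.2, take $\sigma=I/d$ and $a_0=b_0=d$, so that $P=Q=L_0=1$. ∎

*Proof of Theorem 1.3.* Let $z=\max_aa^{3/2}\lambda_a=\max_a\sqrt a\,w_a$. Comparison with the harmonic series gives $z\le\|\sigma\|_{2/3}\le(1+\ln r)^{3/2}z$.

Every pair $(a,r)$ is $C\epsilon$-admissible, since $w_aw_r\ge\lambda_r^2$. If $t\le\sqrt r\lambda_r/\epsilon^2$, both costs for this pair are $\Omega(\sqrt{ar}\,w_a/\epsilon^2)$. Theorem 1.1 gives the first statement.

If $t\ge r^3$, then all $a\le b\le r$ satisfy
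$$F_{\rm tom}(a,b,w_a)\le\frac{\sqrt r}{\epsilon^2}\Big(z+\sqrt{a^3w_a/t}\Big)\le\frac{2\sqrt r\,\|\sigma\|_{2/3}}{\epsilon^2}.$$
Pairs with $b>r$ are never admissible, so the second statement follows. ∎

### 5.1 Lower bound framework and useful lemmas

Write $\tau_s=\tau^{\otimes s}$. For traceless Hermitian $\Delta$, let $\partial_\Delta\tau_s$ be the part of $(\tau+\Delta)^{\otimes s}$ that is linear in $\Delta$. The *Fisher information* of a POVM $\mathcal M=\{M_x\}$ on $s$ copies is the bilinear form
$$J_{\mathcal M}(\Delta,\Delta')=\sum_x\frac{\operatorname{tr}(M_x\partial_\Delta\tau_s)\operatorname{tr}(M_x\partial_{\Delta'}\tau_s)}{\operatorname{tr}(M_x\tau_s)}.$$
For a private tester, let $J=\sum_i\mathbb E\,J_{\mathcal M_i}$, where the expectation is over the seeds.

Let $T_X$ be the trace of the quadratic form $G\mapsto J(G+G^\dagger,G+G^\dagger)$ on the real space $\mathsf L(A,B)$. Let $T_Y$ be the trace of $J$ on $\mathsf H_0(B)$.

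**Lemma 5.3.** *Under (5.1), $T_X\le32N_1ab\,g$ and $T_Y\le N_1b^2(1/q+k)$.*

*Proof.* We first bound the traces for one POVM on $s\ge1$ copies. For a single-copy operator $G$, write $\widehat G=\sum_{i=1}^sG_i$, where $G_i$ acts on copy $i$. Let $n_v=\widehat{|v\rangle\langle v|}$ and $n_B=\widehat{\Pi_B}$. We use the fact that the sum of squares of a linear functional over an orthonormal basis equals its largest square on the unit sphere.

**Off-diagonal directions, $s\ge a^2$:** Let $\|G\|_2=1$. Apply the first inequality of (2.2) with $K=2(\widehat G+\widehat G^\dagger)/(\alpha+\beta)$. The information in direction $G+G^\dagger$ is at most $4s/(\alpha+\beta)\le8sa$. There are $2ab$ real directions, so the trace is at most $16sa^2b$.

**Off-diagonal directions, $s\le a^2$:** Decompose
$$(A\oplus B)^{\otimes s}=\bigoplus_{S\subseteq[s]}A^{\otimes S}\otimes B^{\otimes[s]\setminus S}.$$
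Let $\Lambda$ act as $\Lambda_{|S|}\otimes I$ on each summand. We claim that
$$\widehat G\widehat G^\dagger\preceq n_B(\Lambda+1)\qquad\text{whenever }\|G\|_2=1.\tag{5.4}$$

Take a singular value decomposition $G=\sum_ic_iE_i$, where $E_i=|f_i\rangle\langle e_i|$ and $\sum_ic_i^2=1$. By Cauchy–Schwarz, $\widehat G\widehat G^\dagger\preceq\sum_i\widehat E_i\widehat E_i^\dagger$.

The operator $\widehat E_i$ is the spin-raising operator on the copies lying in $\operatorname{span}\{e_i,f_i\}$. On spin $j$ and weight $\mu=(n_{f_i}-n_{e_i})/2$, the eigenvalue of $\widehat E_i\widehat E_i^\dagger$ is $j(j+1)-\mu^2+\mu$. Since $j\le(n_{f_i}+n_{e_i})/2$, we get
$$\widehat E_i\widehat E_i^\dagger\preceq n_{f_i}(n_{e_i}+1)\preceq n_{f_i}(\Lambda+1).$$
The second step uses Fact 2.2 and that $n_{f_i}$ acts only on the $B$ factors. Summing over the orthonormal vectors $f_i$ proves (5.4).

Next, $\partial_{G+G^\dagger}\tau_s=(\widehat G\tau_s+\tau_s\widehat G^\dagger)/\alpha$ and $\widehat G\tau_s^{1/2}=\sqrt{\alpha/\beta}\,\tau_s^{1/2}\widehat G$. Cauchy–Schwarz and (5.4) give
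$$\frac{\operatorname{tr}(M_x\partial_{G+G^\dagger}\tau_s)^2}{\operatorname{tr}(M_x\tau_s)}\le\frac4{\alpha^2}\operatorname{tr}(M_x\widehat G\tau_s\widehat G^\dagger)\le\frac4{\alpha\beta}\operatorname{tr}\big(M_x\tau_s^{1/2}n_B(\Lambda+1)\tau_s^{1/2}\big).$$
The right side does not depend on $G$. Maximizing over $G$, summing over $x$ and applying Fact 2.2 bounds the trace by
$$\frac4{\alpha\beta}\,sq\,\Big(1+\frac sa+2\sqrt s\Big)\le32ab\,s^{3/2}.$$

**Directions inside $B$:** Let $Y\in\mathsf H_0(B)$ have $\|Y\|_2=1$. Then $\partial_Y\tau_s=\tau_s^{1/2}\widehat Y\tau_s^{1/2}/\beta$ and $-n_B\preceq\widehat Y\preceq n_B$. Since $n_B$ commutes with $\tau_s$, inequality (2.2) bounds the trace by
$$\frac1{\beta^2}\sum_x\frac{\operatorname{tr}(M_xn_B\tau_s)^2}{\operatorname{tr}(M_x\tau_s)}\le\frac{\operatorname{tr}(\tau_sn_B^2)}{\beta^2}=b^2\Big(\frac sq+s(s-1)\Big).$$

Finally, sum over batches and average over seeds. For $T_X$, use $\mathbb E\sum_is_i^{3/2}\le N_1\sqrt{1+k}$, which follows from (5.1) by Cauchy–Schwarz. ∎

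We now prepare the repair term. Let $E\subseteq B$ be a subspace, and let $G$ be a standard Gaussian vector in a real subspace $\mathcal V\subseteq\mathsf L(A,E)$. Define
$$Z=\text{the orthogonal projection of }GG^\dagger-\mathbb E[GG^\dagger]\text{ onto }\mathsf H_0(E).\tag{5.5}$$
Adding an independent Gaussian on $\mathcal V^\perp$ extends $G$ to a standard Gaussian $G_0$ on $\mathsf L(A,E)$. Jensen's inequality and Fact 2.3 then give
$$\mathbb E\|G\|_\infty^2\le Cb,\qquad0\preceq\mathbb E[GG^\dagger]\preceq2aI.\tag{5.6}$$

For $K\in\mathsf H_0(E)$, the variable $\langle Z,K\rangle$ is a centered Gaussian quadratic form. Its matrix is a compression of the map $G\mapsto KG$, which has each eigenvalue of $K$ with real multiplicity $2a$. Hence
$$\mathbb E\langle Z,K\rangle^2\le4a\|K\|_2^2,\qquad\|\langle Z,K\rangle\|_{L^j}\le C\big(\sqrt{ja}\,\|K\|_2+j\|K\|_\infty\big).\tag{5.7}$$

Let $\mathcal J_E$ be the operator representing $J$ on $\mathsf H_0(E)$. The next lemma removes the detectable part of $Z$ while changing it by only $O(a)$ in operator norm. By comparison, $\|Z\|_\infty$ can be of order $b$.

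**Lemma 5.4 (Hiding the repair).** *There are a subspace $E\subseteq B$ with $\dim E\ge b/2$ and a self-adjoint map $0\preceq\mathcal T\preceq\mathrm{id}$ on $\mathsf H_0(E)$ such that:*

1. $\|(\mathrm{id}-\mathcal T)\mathcal J_E(\mathrm{id}-\mathcal T)\|_2\le\sqrt2\,LT_Y/\sqrt{ab}$.
2. *For every $\mathcal V\subseteq\mathsf L(A,E)$, the matrix (5.5) satisfies $\mathbb E\|\mathcal T(Z)\|_\infty\le Ca$.*

*Proof.* If $b\le4a$, take $E=B$ and $\mathcal T=\mathrm{id}$, and use (5.6). If $T_Y=0$, take $E=B$ and $\mathcal T=0$. Otherwise, put $\kappa=a/L^2$ and $\theta=2T_Y/(\kappa b)$. For a subspace $E$, define
$$\mathcal T_E=\mathrm{id}-(\mathrm{id}+\mathcal J_E/\theta)^{-1},\qquad\Phi(E)=\ln\det(\mathrm{id}+\mathcal J_E/\theta)\ge0.$$
By the spectral theorem, $\mathcal T_E(Y)=\sum_i\operatorname{tr}(V_iY)V_i$, where the $V_i\in\mathsf H_0(E)$ are orthogonal and $\|V_i\|_2\le1$.

**Choosing $E$:** Start with $E=B$. While some unit vector $v\in E$ has $\sum_i\|V_iv\|^2>\kappa$, replace $E$ by $E'=E\cap v^\perp$ and recompute the $V_i$.

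To analyze a step, let $\mathcal S$ be the orthogonal complement of $\mathsf H_0(E')$ in $\mathsf H_0(E)$, with projector $P_{\mathcal S}$. Matrices in $\mathsf H_0(E')$ annihilate $v$, so $\|V_iv\|\le\|P_{\mathcal S}V_i\|_2$. Writing $|_{\mathcal S}$ for compression to $\mathcal S$, Jacobi's identity for complementary minors gives
$$\Phi(E')-\Phi(E)=\ln\det\big((\mathrm{id}-\mathcal T_E)|_{\mathcal S}\big)\le-\operatorname{tr}(\mathcal T_E|_{\mathcal S})=-\sum_i\|P_{\mathcal S}V_i\|_2^2<-\kappa.$$
Initially $\Phi(B)\le T_Y/\theta=\kappa b/2$, so there are at most $b/2$ steps. At termination,
$$\sum_iV_i^2\preceq\kappa I.\tag{5.8}$$
We take this $E$ and set $\mathcal T=\mathcal T_E$.

**Item 1:** An eigenvalue $x$ of $\mathcal J_E$ becomes $x\theta^2/(x+\theta)^2\le\min\{x,\theta\}$. The squares of the new eigenvalues therefore sum to at most $\theta T_Y=2L^2T_Y^2/(ab)$.

**Item 2:** Extend $\mathcal T$ to all operators on $E$ by the same formula, so that $\mathcal T(I)=0$. If $G_0'$ is an independent copy of $G_0$, then
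$$GG^\dagger-\mathbb E[GG^\dagger]=\mathbb E\big[G_0G_0^\dagger-G_0'G_0'^\dagger\mid G\big].$$
The matrices $G_\pm=(G_0\pm G_0')/\sqrt2$ are independent standard Gaussians, and the difference inside the expectation equals $G_+G_-^\dagger+G_-G_+^\dagger$. By Jensen's inequality,
$$\mathbb E\|\mathcal T(Z)\|_\infty\le2\,\mathbb E\|\mathcal T(G_+G_-^\dagger)\|_\infty.$$

Splitting $G_\pm$ into real and imaginary parts gives four sums of the form in Fact 2.4. Up to a phase, each has coefficients
$$A_{(j,r),(l,r')}=\mathbf 1[r=r']\sum_i\langle l|V_i|j\rangle V_i,\qquad r,r'\in[a].$$
By orthogonality and (5.8), both $\sum A_{xy}^\dagger A_{xy}$ and $\sum A_{xy}A_{xy}^\dagger$ equal $a\sum_i\|V_i\|_2^2V_i^2\preceq a\kappa I$.

The other two matrices in Fact 2.4 are $I_a\otimes\sum_iV_i^\top\otimes V_i$ and $I_a\otimes\sum_iV_i\otimes V_i$. Both have norm at most $\kappa$, by operator Cauchy–Schwarz and (5.8). We conclude that
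$$\mathbb E\|\mathcal T(Z)\|_\infty\le CL(\sqrt{a\kappa}+\kappa)\le2Ca.\qquad∎$$

### 5.2 Bounding the $\chi^2$-divergence

For real symmetric kernels, write $K\preceq K'$ if $K'-K$ is a positive semidefinite kernel. This implies $\mathbb EK(\Delta,\Delta')\le\mathbb EK'(\Delta,\Delta')$ whenever $\Delta,\Delta'$ are independent and identically distributed. By the Schur product theorem, inequalities between positive semidefinite kernels can be multiplied together. They can also be substituted into power series with nonnegative coefficients.

Define
$$u(\Delta,\Delta')=\operatorname{tr}(\tau^{-1/2}\Delta\tau^{-1/2}\Delta'),\qquad R=100kN_1,\qquad H(x)=1+\sum_{2\le j\le R}\Big(\frac{8eR}j\Big)^{j/2}x^j.$$

**Lemma 5.5.** *Let $\pi$ be a distribution over matrices $\Delta$ for which $\tau+\Delta$ is a state. Consider the seeds and outcomes of a private tester satisfying (5.1). Their laws under $\tau$ and under the mixture of alternatives $\tau+\Delta$, $\Delta\sim\pi$, have total variation distance at most*
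$$0.01+\frac12\Big(\mathbb E_{\Delta,\Delta'\sim\pi}\big[e^{2J(\Delta,\Delta')}H(u(\Delta,\Delta'))\big]-1\Big)^{1/2}.$$

*Proof.* Fix the seeds. Let $f_{i,\Delta}$ be the likelihood ratio of batch $i$ minus one, and let $\phi_i(\Delta,\Delta')=\mathbb E_\tau[f_{i,\Delta}f_{i,\Delta'}]$. Expanding the square gives the Ingster–Suslina identity
$$1+\chi^2=\mathbb E_{\Delta,\Delta'}\prod_i(1+\phi_i).$$

Consider the remainder $\Xi_\Delta=(\tau+\Delta)^{\otimes s}-\tau_s-\partial_\Delta\tau_s$. Since $\Delta$ and $\Delta'$ are traceless, terms that perturb different sets of copies are orthogonal in the following inner product:
$$\operatorname{tr}(\tau_s^{-1/2}\Xi_\Delta\tau_s^{-1/2}\Xi_{\Delta'})=h_s(u),\qquad h_s(x):=\sum_{j=2}^s\binom sjx^j.$$
Apply (2.2) to real linear combinations of the $\Xi_\Delta$, and use $(y+z)^2\le2y^2+2z^2$ to separate the linear part from the remainder. This yields $\phi_i\preceq2J_{\mathcal M_i}+2h_{s_i}(u)$. Consequently,
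$$\prod_i(1+\phi_i)\preceq\prod_i(1+2J_{\mathcal M_i})\cdot\prod_i\big(1+2h_{s_i}(u)\big).\tag{5.9}$$

Let $\mathcal E$ be the event that $\sum_is_i(s_i-1)\le R$. By Markov's inequality, it has probability at least $.99$. For $x\ge0$,
$$1+2h_s(x)\le e^{4s(s-1)x^2}.$$
This is trivial for $s\le1$. For $s\ge2$, it follows from $1+2(e^y-1-y)\le e^{2y^2}$ with $y=sx$.

On $\mathcal E$, the polynomial $\prod_i(1+2h_{s_i}(x))$ is therefore at most $e^{4Rx^2}$ for $x\ge0$. It has nonnegative coefficients, constant term one, no linear term, and degree at most $R$. Evaluating at $x^2=j/(8R)$ bounds its $j$th coefficient by $(8eR/j)^{j/2}$. So on $\mathcal E$, (5.9) implies
$$\chi^2\le\mathbb E_{\Delta,\Delta'}\Big[H(u)\prod_i(1+2J_{\mathcal M_i})\Big]-1.$$

The right side is nonnegative for every value of the seeds. We may thus average it over all seeds, which are independent. Since $1+2\mathbb EJ_{\mathcal M_i}\preceq\exp(2\mathbb EJ_{\mathcal M_i})$, we obtain
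$$\mathbb E[\mathbf 1_{\mathcal E}\chi^2]\le\mathbb E_{\Delta,\Delta'}[e^{2J}H(u)]-1.$$
The lemma follows from $d_{\rm TV}\le\frac12\sqrt{\chi^2}$ and Jensen's inequality. ∎

### 5.3 Putting things together

*Proof of Proposition 5.1.* Fix a tester satisfying (5.1) and (5.2). None of the constants $C$ below depends on $c_0$, which we choose last.

**The hard instance:** Take $E$ and $\mathcal T$ from Lemma 5.4, and put $b'=\dim E$. The form $G\mapsto J(G+G^\dagger,G+G^\dagger)$ has trace at most $T_X$ on the $2ab'$-dimensional real space $\mathsf L(A,E)$. Let $\mathcal V$ be spanned by the eigenvectors for its $ab'$ smallest eigenvalues. Each of these is at most $T_X/(ab')$, so the restricted form has Hilbert–Schmidt norm at most $\sqrt2\,T_X/\sqrt{ab}$.

Let $G$ be a standard Gaussian on $\mathcal V$, and define $Z$ by (5.5). For large enough absolute constants $C_1$ and $b_*$, each of the events
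$$\|G\|_\infty\le C_1\sqrt b,\qquad\|\mathcal T(Z)\|_\infty\le C_1a,\qquad\|G\|_2^2\ge ab/4\tag{5.10}$$
has probability at least $.99$. The first two follow from (5.6), Lemma 5.4 and Markov's inequality. The third follows from Chebyshev's inequality, since $\dim\mathcal V\ge ab/2$.

Set
$$\gamma=\frac{4C_1\delta}{a\sqrt b},\qquad\zeta=\frac{\gamma^2}\alpha\le\frac{C\delta^2}{ab},\qquad Y=\zeta\,(Z-\mathcal T(Z)),\qquad\Delta=\gamma(G+G^\dagger)+Y.$$
The matrix $\Delta$ is Hermitian and traceless. Primes on $G,Z,Y,\Delta$ will denote an independent draw.

**Distance and positivity:** Assume (5.10). Then
$$\|\Delta\|_1\ge\gamma\|G\|_1\ge\gamma\|G\|_2^2/\|G\|_\infty\ge\delta.$$
By definition,
$$GG^\dagger-Z=\mathbb E[GG^\dagger]+\frac{\|G\|_2^2-ab'}{b'}\,I_E.$$
Using (5.6) and $\operatorname{rank}G\le a$, we obtain
$$\|G\|_2\le C\sqrt{ab},\qquad\|GG^\dagger-Z\|_\infty\le Ca,\qquad\|Z\|_\infty\le Cb,\qquad\|Z\|_2\le Cb\sqrt a.\tag{5.11}$$

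The Schur complement of the $A$ block of $\tau+\Delta$ is
$$\beta I_B+Y-\zeta GG^\dagger=\beta I_B-\zeta\big(GG^\dagger-Z+\mathcal T(Z)\big)\succeq\frac{q-C\delta^2}b\,I_B.$$
This is positive semidefinite for small $c_0$, so $\tau+\Delta$ is a state.

**The linear term:** As kernels,
$$J(\Delta,\Delta')\preceq\ell(G,G'):=2\gamma^2J(G+G^\dagger,G'+G'^\dagger)+2J(Y,Y').$$
By (5.7), the covariance of $Z$ is at most $4a\cdot\mathrm{id}$. For unconditioned Gaussians $G,G'$, the choice of $\mathcal V$ and Lemmas 5.3 and 5.4 give
$$\|\ell\|_{L^2}\le\frac C{\sqrt{ab}}\big(\gamma^2T_X+a\zeta^2LT_Y\big)\le\frac{CN_1}{a\sqrt{ab}}\Big(\delta^2g+\frac{L\delta^4}q+Lk\delta^4\Big)\le Cc_0.$$
The last step uses (5.2), together with $\delta^2\le q$, $g\ge1$ and $\delta^4/(a\sqrt{ab})\le\xi^2$.

Call $G$ *good* if it satisfies (5.10) and $\mathbb E_{G'}\ell(G,G')^2\le100\|\ell\|_{L^2}^2$. A draw is good with probability at least $.96$. Let $\pi$ be the law of $\Delta$ conditioned on $G$ being good.

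Fix a good $G'$, and let $G$ be unconditioned. Then $\ell(G,G')$ is a centered polynomial of degree at most two in $G$, with $L^2$ norm at most $Cc_0$. Fact 2.3 and $j!\ge(j/e)^j$ give, for small $c_0$,
$$\mathbb E_G\,e^{4\ell}\le1+\sum_{j\ge2}(Cc_0)^j\le1.02.\tag{5.12}$$

**The higher-order terms:** Since $\mathrm{id}-\mathcal T$ is a contraction,
$$u(\Delta,\Delta')=\frac{2\gamma^2}{\sqrt{\alpha\beta}}\langle G,G'\rangle+\frac{\langle Y,Y'\rangle}\beta\ \preceq\ \bar u:=\frac{2\gamma^2}{\sqrt{\alpha\beta}}\langle G,G'\rangle+\frac{\zeta^2}\beta\langle Z,Z'\rangle.$$
The two coefficients in $\bar u$ are at most $C\xi/\sqrt{ab}$ and $C\xi^2/b$ respectively.

Again fix a good $G'$ and take moments over the unconditioned $G$. For $2\le j\le R$, (5.7) and (5.11) give
$$\|\bar u\|_{L^{2j}}\le C\big(\sqrt j\,\xi+\sqrt j\,a\xi^2+j\xi^2\big)\le3C\sqrt j\,\xi.$$
Here we used $a\xi=\delta^2/\sqrt q\le1$ and $j\xi^2\le R\xi^2\le100c_0\le1$. It follows that, for small $c_0$,
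$$\|H(\bar u)\|_{L^2}\le1+\sum_{j\ge2}(C\sqrt R\,\xi)^j\le1.01.\tag{5.13}$$

**Conclusion:** Apply the kernel inequalities under $\pi$, and then remove the conditioning on $G$. By Cauchy–Schwarz, (5.12) and (5.13),
$$\mathbb E_{\pi\otimes\pi}[e^{2J}H(u)]\le\mathbb E_{\pi\otimes\pi}[e^{2\ell}H(\bar u)]\le\frac1{.96}\sup_{G'\text{ good}}\mathbb E_G\big[e^{2\ell}|H(\bar u)|\big]\le1.07.$$
By Lemma 5.5, the two transcript laws are within total variation distance $.15$. Every alternative in the mixture is a state $\delta$-far from $\tau$, so a successful tester would need distance at least $.98$. ∎

## A Proof of Claim 5.2

It suffices to find a state at distance at least $\epsilon$ from $\sigma$ whose fidelity with $\sigma$ is $1-O(\epsilon^2)$. The claim then follows from multiplicativity of fidelity and the Fuchs–van de Graaf inequality.

If $\lambda_1>2/3$, we rotate the top two eigenvectors as in [OW26]. Let $U$ be the rotation by an angle $\vartheta$ with $\sin\vartheta=3\epsilon/2$. Then
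$$\|U\sigma U^\dagger-\sigma\|_1=2(\lambda_1-\lambda_2)\sin\vartheta\ge\epsilon,$$
while the root fidelity is $\|\sqrt\sigma\,U\sqrt\sigma\|_1\ge\operatorname{tr}(U\sigma)\ge\cos\vartheta$.

Otherwise, some initial segment of the eigenvalues has total mass $x\in[1/3,2/3]$. Rescale this segment to mass $x+\epsilon/2$, and its complement to mass $1-x-\epsilon/2$. The distance is $\epsilon$. The fidelity equals that of Bernoulli distributions with parameters $x$ and $x+\epsilon/2$, which is $1-O(\epsilon^2)$. ∎
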